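\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\newcommand\mc{\mathcal}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Poi{\mathrm{Poi}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{example}{Example}[subsection]
\title{Noisy Nonadaptive Group Testing at the Constant-Column Threshold:\\ $K^{1+\epsilon}$ Decoding after Polynomial Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonadaptive group testing asks for the $K$ defective items among $N$, using pooled tests that are fixed in advance. Under noise, the known fast decoders for exact recovery lose at least a constant factor in the number of tests. The fewest tests known to suffice, about $c^*K\log N$, have been reached only by decoders that examine every item. We obtain both advantages in one scheme, at the price of lookup tables of size polynomial in $N$ that are built before the outcomes are seen.

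Let $K=N^{\alpha+o(1)}$ be known, with $0<\alpha<1$, and let $\epsilon>0$. (1) For every fixed, known binary noise channel, $(c^*+\epsilon)K\log N$ tests allow exact recovery with high probability and decoding complexity $\mc{O}(K^{1+\epsilon})$ after this preprocessing. Here $c^*$ is the information-theoretic threshold of the constant-column design. The result extends, with an explicit $c^*$, to every channel with finitely many outcomes whose law depends on the number of defectives in the pool. (2) If false positives have constant probability and false negatives have probability $K^{-\Omega(1)}$, the decoding complexity after preprocessing is $\mc{O}(K\log N)$. (3) Without preprocessing, the design in (1) is decodable in time $N^{1-\Omega(1)}$. For binary noise, dilution noise and threshold tests, the constant $c^*$ is optimal among all nonadaptive designs when $\alpha$ is below a positive constant that depends on the channel.
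\end{abstract}

\section{Introduction}
\emph{Group Testing (GT)} goes back to Dorfman~\cite{Dor43}, who saw that a rare disease can be screened for cheaply by testing mixtures of samples. In the basic model, a test reports whether its pool contains a defective item, and the task is to find all $K$ defectives among $N$ items. The survey~\cite{AJS19} describes applications in medicine, communication and data streams. We study \emph{non-adaptive probabilistic group testing (NAPGT)}: all pools are chosen beforehand, and the defective set must be recovered exactly with probability tending to one. A scheme is judged by its number of tests and its decoding complexity. In this introduction, $K=N^{\alpha+o(1)}$ with $0<\alpha<1$.

One line of work minimizes the decoding complexity. Without noise, the binary splitting method of Price and Scarlett~\cite{PS20} and Cheraghchi and Nakos~\cite{CN20} needs $\mc{O}(K\log N)$ tests and operations, and Wang, Gabrys and Guruswami~\cite{WGG24} reduced its constant. With noise, GROTESQUE~\cite{CJBJ17} and SAFFRON~\cite{LCPR19} decode quickly but use an extra factor $\log K$ in tests. Gacha~\cite{GW23} removes this factor when $\log K\le(\log N)^{1-\Omega(1)}$. For polynomially large $K$, order $K\log N$ tests were combined with nearly quadratic decoding in~\cite{BCSYZ19}, and with complexity $\mc{O}((K\log N)^{1+\epsilon})$ by Price, Scarlett and Tan~\cite{PST23}. Our starting point is the work of Li and Mazumdar~\cite{LM24}. Under restrictions on the flipping probabilities, their NEON schemes decode in time $\mc{O}(K^{1+\epsilon})$ for symmetric noise, and in time $\mc{O}(K\log N)$ when false negatives are absent or polynomially rare. For symmetric noise they use $\mc{O}(\epsilon^{-1}K\log N)$ tests, so faster decoding is paid for with more tests.

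A second line of work minimizes the number of tests, including the leading constant. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL19} found the optimal constant without noise. For binary noise, the SPEX algorithm of Coja-Oghlan et al.~\cite{CHH24} uses $(c^*+\epsilon)K\log N$ tests, where $c^*$ depends on $\alpha$ and the channel. They also proved that no decoder succeeds below $c^*$ on the \emph{constant-column design}, in which every item independently joins the same number of random tests. Chen and Scarlett~\cite{CS24} independently found this threshold for symmetric noise. These decoders examine all $N$ items. We know of no published scheme that reaches $c^*$ under noise with $o(N)$ decoding complexity, with or without polynomial preprocessing.

In this paper we show that, once polynomial preprocessing is allowed, decoding in time $K^{1+\epsilon}$ is possible with the same leading constant $c^*$. For every $\epsilon>0$ and every fixed, known channel, we obtain exact recovery from $(c^*+\epsilon)K\log N$ tests with the following decoders.
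\begin{enumerate}
\item The decoding complexity is $\mc{O}(K^{1+\epsilon})$ after $N^{\mc{O}(1)}$ preprocessing. This holds for binary noise of any level. More generally, it holds whenever the outcome takes finitely many values and its law depends only on the number of defectives in the pool.
\item For constant false positive probability and polynomially small false negative probability, the decoding complexity is $\mc{O}(K\log N)$ after $N^{\mc{O}(1)}$ preprocessing.
\item Without preprocessing, the first design is decodable in time $\mc{O}(N^{1-\gamma})$ for some $\gamma>0$.
\end{enumerate}
The preprocessing sees the design but not the outcomes, so it is done once per design. Its exponent, like $\gamma$, depends on $\epsilon$, $\alpha$ and the channel. The following table compares results for symmetric noise.

\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Scheme & \# Tests & Decoding & Preprocessing\\
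\hline
GROTESQUE~\cite{CJBJ17} & $\mc{O}(K\log K\log N)$ & $\mc{O}(K\log^2N)$ & --\\
Price--Scarlett--Tan~\cite{PST23} & $\mc{O}(\epsilon^{-1}K\log N)$ & $\mc{O}((K\log N)^{1+\epsilon})$ & --\\
Li--Mazumdar~\cite{LM24} & $\mc{O}(\epsilon^{-1}K\log N)$ & $\mc{O}(K^{1+\epsilon})$ & --\\
SPEX~\cite{CHH24} & $(c^*+\epsilon)K\log N$ & $\mathrm{poly}(N)$ & --\\
\hline
Theorem~\ref{thm:main} & $(c^*+\epsilon)K\log N$ & $\mc{O}(K^{1+\epsilon})$ & $N^{\mc{O}(1)}$\\
Theorem~\ref{thm:notable} & $(c^*+\epsilon)K\log N$ & $\mc{O}(N^{1-\gamma})$ & --\\
\hline
\end{tabular}
\end{center}

The outcome vector has order $K\log N$ bits, far too many to index a table of polynomial size. We therefore need a design that splits decoding into tasks with $\mc{O}(\log N)$ input bits each, and loses almost no information in doing so. We divide the items into $K^{1+\delta}$ buckets. Each bucket picks $\mc{O}(\log N)$ random \emph{windows}, each consisting of a constant number of tests, and its items join tests only inside these windows. One table lookup then performs the likelihood ratio tests for all items of a bucket. Since a bucket holds only boundedly many defectives, a single item sees almost the same statistics as in a fully random design.

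\textbf{Organization.} Section~\ref{sec:prelim} gives the model and the earlier ideas that we use. Section~\ref{sec:main} builds the scheme for a general channel and ends with Theorem~\ref{thm:main}. Section~\ref{sec:fpc} treats rare false negatives and ends with Theorem~\ref{thm:fpc}. Section~\ref{sec:notable} removes the preprocessing and ends with Theorem~\ref{thm:notable}. Section~\ref{sec:optimal} compares $c^*$ with lower bounds. Algorithms~\ref{alg:test} and~\ref{alg:decode} summarize the main scheme.

\section{Preliminaries}\label{sec:prelim}
\subsection{Group Testing}\label{sec:model}
The defective set $S$ is an arbitrary fixed set of $K$ items, and $K$ is known. Throughout,
\[
K\to\infty,\qquad \frac{\log K}{\log N}\to\alpha\in[0,1),\qquad \beta:=1-\alpha .
\]
Logarithms are natural unless a base is shown.

A \emph{channel} is a sequence $Q=(Q_0,Q_1,\dots)$ of distributions on a finite set $\mc{Y}$, not all equal. A test containing $j$ defectives returns a sample from $Q_j$, independently of the other tests. The channel is known and, except in Section~\ref{sec:fpc}, does not depend on $N$.

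The \emph{$(\rho,\rho')$-Binary Asymmetric Channel (BAC)}, where $\rho+\rho'<1$, has $\mc{Y}=\{0,1\}$, $Q_0(1)=\rho$, and $Q_j(0)=\rho'$ for $j\ge1$. It is the \emph{Binary Symmetric Channel} if $\rho=\rho'$ and the \emph{False Positive Channel (FPC)} if $\rho'=0$. Other examples are dilution noise, threshold tests, and the tests of~\cite{CJZ21} with a fixed test function.

An \emph{exact-recovery scheme} is a random design together with a decoder whose output equals $S$ with probability $1-o(1)$, uniformly in $S$. We abbreviate ``with probability $1-o(1)$'' to w.h.p. This also covers the prior of~\cite{LM24}, since a uniformly random set of at most $K$ items has exactly $K$ items w.h.p.

We count operations on a RAM with words of $\mc{O}(\log N)$ bits and random access to the design and the outcomes. \emph{Preprocessing} is computation that does not see the outcomes. A time bound that holds w.h.p.\ becomes a worst-case bound if the decoder is stopped when it is exceeded. Hidden constants may depend on the channel, $\alpha$ and $\epsilon$.

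For $\nu>0$, let $J\sim\Poi(\nu)$ and let $Y$ have law $Q_J$ given $J$. Let $I(\nu)$ be the mutual information of $J$ and $Y$. For $0<t<1$, put
\[
\phi_\nu(t):=-\log\E\sum_{y\in\mc{Y}}Q_{J+1}(y)^{1-t}Q_J(y)^t\ \in(0,\infty].
\]
The constant in our results is
\begin{equation}\label{eq:cstar}
c^*=c^*(Q,\alpha):=\inf_{\nu>0,\ 0<t<1}\ \max\left\{\frac{\beta}{I(\nu)},\ \frac{\alpha+t\beta}{\nu\,\phi_\nu(t)}\right\}.
\end{equation}

\begin{example}
For the Binary Symmetric Channel, with $H_2$ the binary entropy in nats,
\begin{align*}
I(\nu)&=H_2\big(e^{-\nu}\rho+(1-e^{-\nu})(1-\rho)\big)-H_2(\rho),\\
\phi_\nu(t)&=-\log\Big(1-e^{-\nu}+e^{-\nu}\big(\rho^t(1-\rho)^{1-t}+\rho^{1-t}(1-\rho)^t\big)\Big).
\end{align*}
At $\rho=0$ the best choice is $\nu=\log2$. Then $c^*=\max\{\beta/\log2,\ \alpha/\log^22\}$, the optimal constant of~\cite{CGHL19}.
\end{example}

The main notation is collected below.
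\begin{center}
\begin{tabular}{|c|l|}
\hline
$N,\ K,\ M$ & Numbers of items, defectives and tests\\
\hline
$\mc{L},\ n$ & Number of buckets, and number of slots in a bucket\\
\hline
$h$ & Bound on the number of defectives in a bucket\\
\hline
$q$ & Number of tests in a window\\
\hline
$\ell,\ w$ & Number of zones, and coupling width\\
\hline
$\nu$ & Mean number of defectives in a test\\
\hline
\end{tabular}
\end{center}

\subsection{Background}
\subsubsection{Local decoding}
The noiseless and FPC versions of NEON~\cite{LM24}, which build on Gacha~\cite{GW23}, assemble the test matrix from copies of one local matrix and run the same local decoder on every copy. We keep this principle. A NEON block has order $\log K\log N$ tests, and different blocks are disjoint. Our blocks have only $\mc{O}(\log N)$ tests and overlap at random.

Trying each of a list of overlapping test masks, and reading a codeword inside the mask, is the approach of bit-mixing coding~\cite{BCSYZ19}. Tabulating a function of $\mc{O}(\log N)$ bits is the classical method of~\cite{ADKF70}.

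\subsubsection{Spatial coupling and clean-up}
In a spatially coupled design, the items are divided into zones, and only nearby zones share tests. A few zones are decoded with extra tests. The others are decoded in order, each with the help of its predecessors. This leaves few errors, which repeated local decisions remove by an expansion argument.

We take this architecture from~\cite{CGHL19,CHH24}; see~\cite{CHK26,HMR26} for related work on threshold tests. Likelihood ratio tests for individual items are also the basis of separate decoding~\cite{SC17}. We prove everything that our design needs.

\subsubsection{The chain rule for Poisson counts}
For an integer $j\ge0$ and reals $\kappa,\mu\ge0$, define
\[
R_{j,\mu}:=\E\,Q_{j+\Poi(\mu)},\qquad G(\kappa,\mu):=\E_{J\sim\Poi(\kappa)}\KL(R_{J+1,\mu}\,\|\,R_{J,\mu}).
\]
Thus $G(\kappa,\mu)$ measures what one test reveals about an item, when the test also contains $\Poi(\kappa)$ known and $\Poi(\mu)$ unknown defectives.

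\begin{lemma}\label{lem:chain}
If $\inf_{j,y}Q_j(y)>0$, then $G$ is continuous and $\int_0^\nu G(\nu-\mu,\mu)\,d\mu=I(\nu)$.
\end{lemma}
\begin{proof}
All logarithms involved are bounded, which gives continuity and allows termwise differentiation. Let $H$ denote entropy and put $f(\mu):=\E_{J\sim\Poi(\nu-\mu)}H(R_{J,\mu})$. For a bounded function $F$, the derivative of $\E F(\Poi(\mu))$ is $\E[F(\Poi(\mu)+1)-F(\Poi(\mu))]$. In particular, $\partial_\mu R_{j,\mu}=R_{j+1,\mu}-R_{j,\mu}$. Hence
\[
f'(\mu)=\E\Big[H(R_{J,\mu})-H(R_{J+1,\mu})-\sum_y(R_{J+1,\mu}-R_{J,\mu})(y)\log R_{J,\mu}(y)\Big]=G(\nu-\mu,\mu).
\]
Finally, $f(\nu)-f(0)=I(\nu)$.
\end{proof}

\section{The window scheme: general channels}\label{sec:main}
\subsection{Weights and parameters}\label{sec:param}
Fix $\epsilon>0$. By~\eqref{eq:cstar}, there are $c<c^*+\epsilon/2$, $\nu>0$ and $t\in(0,1)$ with
\begin{equation}\label{eq:choice}
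cI(\nu)>\beta,\qquad c\nu\phi_\nu(t)>\alpha+t\beta .
\end{equation}
We may assume that $Q_j(y)\ge\lambda$ for all $j,y$ and some $\lambda>0$. Indeed, the decoder can replace each outcome by a uniform symbol with probability $\lambda|\mc{Y}|$, using coins stored with the design. By dominated convergence, \eqref{eq:choice} still holds when $\lambda$ is small.

For an integer cutoff $j_*\ge1$, define the \emph{weights}
\[
g_\mu(j,y):=\begin{cases}\log\big(R_{j+1,\mu}(y)/R_{j,\mu}(y)\big)& j<j_*,\\ 0& j\ge j_*.\end{cases}
\]
They satisfy $|g_\mu|\le\log(1/\lambda)$.

The \emph{Poisson model with loads $(\kappa,\mu)$} is the following experiment. Draw independent $J\sim\Poi(\kappa)$ and $J'\sim\Poi(\mu)$. Then draw $Y$ from $Q_{J+J'+1}$ for a defective item, or from $Q_{J+J'}$ for a non-defective item. We write $\E_1$ and $\E_0$ for the two expectations. With $g=g_\mu(J,Y)$,
\begin{equation}\label{eq:moments}
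\E_0e^{g}=1,\qquad G_*(\kappa,\mu):=\E_1g\to G(\kappa,\mu)\quad\text{as }j_*\to\infty .
\end{equation}
For the loads $(\nu,0)$ we also have
\begin{equation}\label{eq:chernoff}
e^{-\phi_*}:=\E_1e^{-tg}=\E_0e^{(1-t)g}\to e^{-\phi_\nu(t)}\quad\text{as }j_*\to\infty .
\end{equation}
By Lemma~\ref{lem:chain} and~\eqref{eq:choice}, we can fix an integer $w$, then $j_*$, and then $\tau$, so that
\begin{equation}\label{eq:tau}
\frac{c\nu}{w}\sum_{r=1}^wG_*\Big(\nu-\frac{r\nu}{w},\frac{r\nu}{w}\Big)>\tau>\beta,\qquad c\nu\phi_*>\alpha+t\beta .
\end{equation}

Fix $\nu_0>0$ with $G(0,\nu_0)>0$. Such a value exists: otherwise $R_{0,\mu}$ would be constant in $\mu$, and comparing power series would show that all $Q_j$ are equal. Note that $G_*(0,\nu_0)=G(0,\nu_0)$. Put
\[
d:=w\Big\lceil\frac{c\nu\log N}{w}\Big\rceil,\qquad d_0:=\Big\lceil\frac{2\tau\log N}{G(0,\nu_0)}\Big\rceil .
\]

Let $\Lambda$ be a sum of independent weights from the Poisson model, of one of two kinds:
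\begin{itemize}
\item $d_0$ terms with loads $(0,\nu_0)$;
\item $d/w$ terms with loads $(\nu-r\nu/w,\ r\nu/w)$ for each $r=1,\dots,w$.
\end{itemize}
In both cases $\E_1\Lambda\ge(\tau+\theta)\log N$ for a constant $\theta>0$. Hoeffding's lemma gives
\[
\E_1e^{-s\Lambda}\le\exp\Big(-s(\tau+\theta)\log N+\tfrac12s^2(d+d_0)\log^2(1/\lambda)\Big).
\]
Hence we can fix $s\in(0,1)$ and $\xi>0$ such that, for large $N$,
\begin{equation}\label{eq:xi}
\E_1e^{-s\Lambda}\le N^{-s\tau-5\xi},\qquad 5\xi\le\min\{\tau-\beta,\ \beta,\ c\nu\phi_*-\alpha-t\beta\}.
\end{equation}

Next fix an integer $\ell>w$ with $wd_0/(\ell\nu_0)\le(\epsilon/4)\log N$ for large $N$. Fix any $\delta>0$ with
\[
\delta\le\tfrac12\min\{\epsilon,\xi\},\qquad \alpha(1+\delta)<1,
\]
and let $h:=\lceil2/\delta\rceil$. The window size $q$ is a constant that is chosen last, in Lemma~\ref{lem:row}.

The decoder uses finitely many real constants. We treat them as exact; the margins in the proofs also allow rounding to a suitable fixed precision.

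\subsection{Testing procedure}\label{sec:design}
\emph{Items.} Take $\mc{L}:=\ell\lceil K^{1+\delta}/\ell\rceil$ buckets, each with $n:=\lceil N/\mc{L}\rceil$ slots. Place the items in the slots by a uniformly random injection. We regard empty slots as non-defective items, so there are at most $2N$ items. Divide the buckets into $\ell$ \emph{zones} of equal size.

\emph{Tests.} The tests are arranged in \emph{rows}. Each row is cut into windows of $q$ tests, whose positions are labeled by $\mathbb{Z}_q$. There are two kinds of rows.
\begin{itemize}
\item There are $\ell$ \emph{bands} of $d/w$ rows each. Such a row has $m:=\lceil wK/(\ell\nu q)\rceil$ windows. The buckets of zone $b$ \emph{visit} all rows of the bands $b,\dots,b+w-1$, taken modulo $\ell$.
\item There are $d_0$ \emph{seed rows}, with $m_0:=\lceil wK/(\ell\nu_0q)\rceil$ windows each. The buckets of zones $1,\dots,w$ visit them.
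\end{itemize}
Every row is thus visited by exactly $w$ zones. The number of tests is
\begin{equation}\label{eq:tests}
M=\frac{\ell d}{w}mq+d_0m_0q\le\Big(c^*+\frac{3\epsilon}{4}+o(1)\Big)K\log N .
\end{equation}

\emph{Pools.} For every slot number $p\le n$ and every row $i$, draw a uniform $B_{p,i}\in\mathbb{Z}_q$. This local array $B$ is shared by all buckets. In every row $i$ that it visits, a bucket $\sigma$ draws a uniform window and a uniform shift $z_{\sigma,i}\in\mathbb{Z}_q$. The item in slot $p$ of $\sigma$ joins the test at position $B_{p,i}+z_{\sigma,i}$ of that window. All draws are independent.

\begin{example}
Let $q=3$, and let a row have the windows $\{0,1,2\}$, $\{3,4,5\}$ and $\{6,7,8\}$. Suppose that the entries of $B$ for this row are $0,2,2,1$. A bucket that draws the second window and the shift $1$ puts its four items in the tests $4,3,3,5$.
\end{example}

\subsection{Decoding algorithm}\label{sec:decoder}
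The decoder keeps, for every bucket, an estimate of its defectives with at most $h$ elements. A \emph{local decoder} recomputes the estimate of one bucket $\sigma$ as follows.

Each test in the windows of $\sigma$ has an outcome $y$ and a \emph{known count} $j$. The known count is the number of items in the test that lie in the estimates of certain other buckets. The \emph{score} of an item is the sum of $g_\mu(j,y)$ over its tests in the rows being used. The new estimate consists of the items whose score reaches a threshold. If there are more than $h$ such items, the new estimate is empty.

There are three kinds of local decoder. For a bucket of zone $b$ they are given in the table, where $r$ ranges over $1,\dots,w$.
\begin{center}
\begin{tabular}{|l|l|l|c|c|}
\hline
Kind & Rows & Buckets in the known count & Loads $(\kappa,\mu)$ & Threshold\\
\hline
Seed ($b\le w$) & seed rows & none & $(0,\nu_0)$ & $\tau\log N$\\
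Wave ($b>w$) & band $b+r-1$ & zones $b-w+r,\dots,b-1$ & $(\nu-\frac{r\nu}{w},\frac{r\nu}{w})$ & $\tau\log N$\\
Clean-up & band $b+r-1$ & all except $\sigma$ & $(\nu,0)$ & $\beta\log N$\\
\hline
\end{tabular}
\end{center}

The algorithm first makes a \emph{sweep} through the zones $1,\dots,\ell$, using the seed and wave decoders. It then runs $\lfloor\log_2K\rfloor+1$ \emph{clean-up rounds}. In each round, all buckets are recomputed from the estimates of the previous round.

The \emph{view} of a bucket is the string of pairs $(\min\{j,j_*\},y)$ over the tests in its windows, where each window is read cyclically starting from the bucket's shift. Once $B$, the zone and the kind of decoder are fixed, the view determines the score of every slot. The number of possible views is at most
\[
\big((j_*+1)|\mc{Y}|\big)^{q(d+d_0)}=N^{\mc{O}(1)} .
\]
The preprocessing stores the new estimate for every view, in two tables per zone. This takes polynomial time and space. Afterwards, a local decoder only forms the view and reads one entry.

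\subsection{Initial analysis}
Call the placement of $S$ in the slots \emph{typical} if the following hold:
\begin{enumerate}
\item[(a)] no bucket contains more than $h$ defectives;
\item[(b)] at most $K^{1-\delta/2}$ buckets contain two or more defectives;
\item[(c)] the number of defectives in each zone is within $K^{2/3}$ of $K/\ell$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
The placement is typical w.h.p.
\end{lemma}
\begin{proof}
A given bucket contains at least $j$ defectives with probability at most $\binom nj(K/(\mc{L}n))^j\le(K/\mc{L})^j$. The expected number of such buckets is therefore at most $K^{1-\delta(j-1)}$. Markov's inequality with $j=h+1$ and $j=2$ gives (a) and (b). The count in a zone is hypergeometric with variance at most $K$, so Chebyshev's inequality gives (c).
\end{proof}

From now on we condition on a typical placement. An \emph{oracle score} is a score computed with all the estimates in the known counts replaced by the truth. The rows use independent randomness, so an oracle score is a sum of independent terms, one per row. The next lemma shows that the windows barely change their laws.

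\begin{lemma}\label{lem:row}
If the constant $q$ is large enough, the following holds for large $N$. Let $Z$ be the sum of $k$ terms of an oracle score of a fixed item. Let $\widetilde Z$ be the corresponding sum of independent weights in the Poisson model, with the loads of the table. Then for $|v|\le1$,
\[
\E e^{vZ}\le N^{\xi k/(d+d_0)}\,\E e^{v\widetilde Z}.
\]
\end{lemma}
\begin{proof}
Let the item $x$ lie in the bucket $\sigma$, and consider its test in a band row. Other defectives can enter this test in three ways.

First, they can come from $\sigma$. By (a) and the independence of the entries of $B$, this has probability at most $h/q$.

Second, they can come from other buckets with several defectives. By (a) and (b), this has probability at most $hK^{1-\delta/2}/(mq)=o(1)$.

Third, they can come from other buckets with exactly one defective. Each of the $w$ visiting zones has $(1+o(1))K/\ell$ such buckets. Because of the random windows and shifts, their defectives land in independent uniform tests, even given $B$ and the draws of $\sigma$. So the contributions of the zones are independent binomial variables, each within total variation distance $o(1)$ of $\Poi(\nu/w)$.

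Consequently, the pair formed by the oracle count and the outcome is within total variation distance $h/q+o(1)$ of $(J,Y)$ in the Poisson model. The same argument applies to a seed row, with $m_0$ and $\nu_0$ in place of $m$ and $\nu$. The bounds are uniform over items and rows.

Since $\lambda\le e^{vg}\le1/\lambda$, the moment generating function of each term is at most $1+\lambda^{-2}(h/q+o(1))$ times that of its Poisson counterpart. The quantity $N^{\xi/(d+d_0)}$ tends to a constant larger than one that does not depend on $q$. It therefore exceeds this factor when $q$ is large. Multiplying over the $k$ rows finishes the proof.
\end{proof}

The actual estimates depend on the design and on the noise. To handle this, we bound the influence of all small sets of buckets at once. A set $E$ of buckets \emph{disturbs} a bucket $\sigma$ if, in more than $\sqrt{\log N}$ rows, the window of $\sigma$ is also drawn by a bucket of $E\setminus\{\sigma\}$.

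Suppose that every wrong estimate used in the known counts belongs to a bucket of $E$, and that $E$ does not disturb $\sigma$. A bucket affects only its own windows. Hence, for every item of $\sigma$ and large $N$,
\begin{equation}\label{eq:close}
|\text{score}-\text{oracle score}|\le2\log(1/\lambda)\sqrt{\log N}<\xi\log N .
\end{equation}

\begin{lemma}\label{lem:expand}
W.h.p., every set $E$ of at most $KN^{-\xi}$ buckets disturbs at most $|E|/2$ buckets.
\end{lemma}
\begin{proof}
Suppose that $E$ violates the claim; then $E$ is nonempty. Take a set $F$ of $\lfloor|E|/2\rfloor+1$ buckets that it disturbs. Let $U:=E\cup F$ and $u:=|U|$. Then $u\le3|F|$ and $u\le2KN^{-\xi}$.

Reveal the windows of the buckets of $U$ one at a time, and call a draw a \emph{repeat} if its window has already appeared. A window drawn $k\ge2$ times accounts for $k-1\ge k/2$ repeats. So there are at least $|F|\sqrt{\log N}/2\ge u\sqrt{\log N}/6$ repeats.

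For a fixed $U$ there are at most $u(d+d_0)$ draws. Given the earlier draws, each is a repeat with probability at most $u/\min\{m,m_0\}\le N^{-\xi/2}$. The probability that some $U$ of size $u$ has this many repeats is therefore at most
\[
\Big(\mc{L}\cdot2^{d+d_0}\cdot N^{-\xi\sqrt{\log N}/12}\Big)^u\le N^{-u}
\]
for large $N$. The sum over $u\ge1$ is $o(1)$.
\end{proof}

\subsection{Error probability analysis}\label{sec:error}
Call an oracle score \emph{unsafe} if it is on the wrong side of its threshold, or within $\xi\log N$ of it. By~\eqref{eq:close} and (a), a local decoder returns the correct estimate whenever the bucket has no unsafe score and is not disturbed by the wrongly estimated buckets. We bound two error events.

\medskip\noindent\textbf{Error 1: More than $KN^{-2\xi}$ items have an unsafe score in the sweep.}

Let $Z$ be the oracle score of an item in the sweep. For a defective item, Lemma~\ref{lem:row} and~\eqref{eq:xi} give
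\[
\Prob\big(Z\le(\tau+\xi)\log N\big)\le N^{s(\tau+\xi)}\,N^{\xi}\,N^{-s\tau-5\xi}\le N^{-3\xi}.
\]
For a non-defective item, we use~\eqref{eq:moments} and get
\[
\Prob\big(Z\ge(\tau-\xi)\log N\big)\le N^{-\tau+2\xi}\le N^{-\beta-3\xi}.
\]
The expected number of unsafe scores is at most $KN^{-3\xi}+2N^{\alpha-3\xi}=KN^{-3\xi+o(1)}$. By Markov's inequality, Error~1 has probability $o(1)$.

\medskip\noindent\textbf{Error 2: Some item has an unsafe clean-up score.}

The oracle clean-up score $Z$ of an item is the same in every round. We apply Lemma~\ref{lem:row} with~\eqref{eq:chernoff} and~\eqref{eq:xi}. For a defective item,
\[
\Prob\big(Z\le(\beta+\xi)\log N\big)\le N^{t\beta+2\xi-c\nu\phi_*}\le N^{-\alpha-3\xi}.
\]
For a non-defective item,
\[
\Prob\big(Z\ge(\beta-\xi)\log N\big)\le N^{-(1-t)\beta+2\xi-c\nu\phi_*}\le N^{-1-3\xi}.
\]
By a union bound, Error~2 has probability $o(1)$.

\begin{lemma}\label{lem:correct}
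Suppose that the placement is typical, the conclusion of Lemma~\ref{lem:expand} holds, and neither error occurs. Then, for large $N$, at most $KN^{-\xi}$ of the buckets processed so far are wrong at any time, and the final estimate is $S$.
\end{lemma}
\begin{proof}
Let $E_b$ be the set of wrong buckets in the zones $1,\dots,b$ after the sweep has passed zone $b$, and let $E_0=\varnothing$. A wrong bucket of zone $b$ has an unsafe score or is disturbed by $E_{b-1}$. As long as $|E_{b-1}|\le KN^{-\xi}$, this gives
\[
|E_b|\le\tfrac32|E_{b-1}|+KN^{-2\xi}.
\]
Since $\ell$ is constant, induction yields $|E_b|\le3^bKN^{-2\xi}\le KN^{-\xi}$ for all $b\le\ell$.

No clean-up score is unsafe. So a bucket that is wrong after a round is disturbed by the set of buckets that were wrong before it. Each round therefore at least halves the number of wrong buckets, and none remains after $\lfloor\log_2K\rfloor+1$ rounds.
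\end{proof}

\subsection{Summary of the window scheme}
\emph{Number of tests.} By~\eqref{eq:tests}, $M\le(c^*+\epsilon)K\log N$ for large $N$.

\emph{Decoding complexity.} For every test and every zone that visits it, we keep a counter of the estimated items of that zone in the test. An estimate has at most $h$ items, so changing it costs $\mc{O}(\log N)$ counter updates. A view is formed from the counters in time $\mc{O}(\log N)$; in the clean-up, the bucket's own contribution is subtracted. The total cost is
\[
\mc{O}(M+\mc{L}\log K\log N)=\mc{O}(K^{1+\delta}\log K\log N).
\]

\emph{Error probability.} It is $o(1)$ by Lemmas~\ref{lem:typical}, \ref{lem:expand} and~\ref{lem:correct}, and the bounds on the two errors.

Since $\delta\le\epsilon/2$, we have proved our main theorem.

\begin{theorem}\label{thm:main}
Let $Q$ be a fixed, known channel as in Section~\ref{sec:model}. Let $K\to\infty$ be known, with $\log K/\log N\to\alpha\in[0,1)$, and let $\epsilon>0$. There is a nonadaptive exact-recovery scheme with at most
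\[
\big(c^*(Q,\alpha)+\epsilon\big)K\log N
\]
tests whose decoding complexity, after preprocessing in time and space $N^{\mc{O}(1)}$, is $\mc{O}(K^{1+\epsilon}\log N)$. If $\alpha>0$, this complexity is $\mc{O}(K^{1+\epsilon})$.
\end{theorem}

\begin{algorithm}[htb]
\caption{Window scheme: Test matrix and preprocessing}\label{alg:test}
\begin{algorithmic}[1]
\Require $N$, $K$, and the parameters of Section~\ref{sec:param}.
\State Place the items in random slots, and draw the local array $B$.
\For{each bucket $\sigma$ and each row $i$ that it visits}
\State Draw a window and a shift $z_{\sigma,i}$.
\State Put the item of each slot $p$ at position $B_{p,i}+z_{\sigma,i}$ of the window.
\EndFor
\State For each zone, tabulate its two local decoders on all views.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Window scheme: Decoding algorithm}\label{alg:decode}
\begin{algorithmic}[1]
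\Require The design, the tables, and the outcomes.
\For{$b=1,\dots,\ell$}
\State Look up every bucket of zone $b$, in the seed table if $b\le w$ and in the wave table otherwise.
\State Update the counters.
\EndFor
\For{$\lfloor\log_2K\rfloor+1$ rounds}
\State Look up every bucket in its clean-up table, and then update all estimates and counters.
\EndFor
\State \Return the union of the estimates.
\end{algorithmic}
\end{algorithm}

\section{The window scheme: false positives and rare false negatives}\label{sec:fpc}
Consider the $(\rho,\rho')$-BAC in which $\rho<1$ is constant and $\rho'=\mc{O}(K^{-\eta})$ for a constant $\eta>0$. This setting was studied in~\cite{LM24} and includes the FPC.

We use the scheme of Section~\ref{sec:main} for the $\rho$-FPC. The false negatives add $o(1)$ to the total variation distance in Lemma~\ref{lem:row}, so its analysis still applies. The factor $K^\delta$ in the running time comes from scanning all buckets. We avoid the scan by applying binary splitting~\cite{PS20,CN20,LM24} to the buckets. This takes few tests because the tree is shallow.

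\subsection{Finding the buckets}
Let $T:=\lceil\log_2(\mc{L}/K)\rceil=\delta\log_2K+\mc{O}(1)$. For $0\le l\le T$, cut the list of buckets into runs of length $2^{T-l}$, the last of which may be shorter. These runs are the \emph{nodes} of level $l$. They form a binary forest with at most $K$ roots, whose leaves are the buckets.

Let $a:=\lceil2/\eta\rceil$, and choose a constant $C'$ with
\[
\Prob\big(\mathrm{Bin}(C',(1-\rho)/4)<a\big)\le\tfrac18 .
\]
Each level $l\ge1$ receives $C'$ new rows of $2K$ tests. In each of these rows, every node of the level joins an independent uniform test. The outcomes of these tests are used without the extra randomization of Section~\ref{sec:param}.

All roots \emph{survive}. Another node survives if its parent survives and fewer than $a$ of its own tests are negative.

\begin{lemma}\label{lem:split}
W.h.p., every bucket that contains a defective survives, and at most $2K$ nodes survive on each level.
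\end{lemma}
\begin{proof}
A node containing a defective has at least $a$ negative tests with probability at most $\binom{C'}{a}(\rho')^a=\mc{O}(K^{-2})$. There are at most $KT$ such nodes below the roots, which proves the first claim.

Every new row has at least $K$ tests with no defective. Except with probability $e^{-\Omega(K)}$, at least $(1-\rho)K/2$ of them are negative. Condition on the earlier levels, and on outcomes of level $l$ that have this property in every row. These outcomes are independent of the placements of the nodes without defectives. So each such node has fewer than $a$ negative tests with probability at most $1/8$, independently of the others.

If at most $2K$ nodes survive on level $l-1$, then at most $4K$ are examined on level $l$. At most $K$ of them contain a defective. By the Chernoff bound, at most $K$ of the others survive, except with probability $e^{-\Omega(K)}$. A union bound over the $\mc{O}(\log K)$ rows and levels finishes the proof.
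\end{proof}

The surviving buckets are thus found in time $\mc{O}(KT)$. The number of new tests is $2C'KT$. Since $C'$ depends only on $\rho$ and $\eta$, we can choose $\delta$ in Section~\ref{sec:param} so small that this is at most $(\epsilon/8)K\log N$ for large $N$. By~\eqref{eq:tests}, the total is at most $(c^*+\epsilon)K\log N$.

\subsection{Decoding procedure and analysis}
We run Algorithm~\ref{alg:decode} on the surviving buckets only. The others keep the empty estimate, which is correct, so the proof of Lemma~\ref{lem:correct} is unchanged. Arrays indexed by buckets are initialized during preprocessing, and the entries that were touched are reset after decoding. The sweep and the first clean-up round now cost $\mc{O}(K\log N)$.

In later rounds we recompute a surviving bucket only if it shares a window with a bucket whose estimate has just changed. All other views are unchanged, so the result is the same. To find these buckets, the preprocessing lists the buckets that drew each window. The length of such a list is binomial with mean $\mc{O}(K^\delta)$. By the Chernoff bound, w.h.p.\ all lists have length $\mc{O}(K^\delta+\log N)$.

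An estimate that changes is wrong either before or after the change. By Lemma~\ref{lem:correct}, at most $2KN^{-\xi}$ estimates change in a round. Since $\delta\le\xi/2$, the later rounds together cost
\[
\mc{O}\big(\log K+KN^{-\xi}(K^\delta+\log N)\log^3N\big)=o(K).
\]
This proves the following theorem.

\begin{theorem}\label{thm:fpc}
Let $\rho\in[0,1)$ and $\eta>0$ be known constants, and consider the $(\rho,\rho')$-BAC with $\rho'=\mc{O}(K^{-\eta})$. Let $K$, $\alpha$ and $\epsilon$ be as in Theorem~\ref{thm:main}, and let $c^*$ be the constant~\eqref{eq:cstar} of the $\rho$-FPC. There is a nonadaptive exact-recovery scheme with at most $(c^*+\epsilon)K\log N$ tests whose decoding complexity, after preprocessing in time and space $N^{\mc{O}(1)}$, is $\mc{O}(K\log N)$.
\end{theorem}

\section{The window scheme: decoding without preprocessing}\label{sec:notable}
We return to a general channel and assume that $\alpha>0$. The decoder now receives only the outcomes and the random choices that define the design. It builds smaller tables itself, using the standard device of searching on parts of a key.

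\subsection{Decoding procedure and analysis}
Split the rows of each local decoder into $k$ parts whose sizes differ by at most one. Choose the constant $k$ so large that each part has at most $N^{\alpha/2}$ possible views. For each part and each of its views, list the slots whose score on that part is at least $1/k$ times the threshold. Since $n\le2N/K$, building all lists takes time $N^{1-\alpha/2+o(1)}$.

A slot that reaches the threshold appears in at least one of the $k$ lists selected by the view of its bucket. We can therefore implement the local decoder by computing full scores for the slots in these lists only. The output is the same as before. It remains to count the listed items in the sweep or in one round, on the event of Lemma~\ref{lem:correct}. They are of three types.
\begin{itemize}
\item There are at most $K$ defectives.
\item There are $\mc{O}(KN^{-\xi})$ disturbed buckets, and they contain $\mc{O}(N^{1-\xi})$ items.
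\item Any other listed item is non-defective and lies in an undisturbed bucket. The first inequality in~\eqref{eq:close} also holds for partial sums, and both thresholds are at least $\beta\log N$. So the item's oracle score on some part is at least $(\beta/k)\log N-\mc{O}(\sqrt{\log N})$.
\end{itemize}
By Lemma~\ref{lem:row} and~\eqref{eq:moments}, a given non-defective item has such a partial oracle score with probability at most $N^{-(\beta-\xi)/k+o(1)}$. Since $\xi\le\beta/5$, Markov's inequality shows that w.h.p.\ at most $N^{1-\beta/(2k)}$ items do. This set of items does not depend on the round.

Forming all views costs $N^{\alpha(1+\delta)+o(1)}$. There are $\mc{O}(\log K)$ rounds, and a full score costs $\mc{O}(\log N)$. All the exponents above are less than one, which gives the following theorem.

\begin{theorem}\label{thm:notable}
In the setting of Theorem~\ref{thm:main} with $\alpha>0$, the same design allows exact recovery w.h.p.\ with no preprocessing and decoding complexity $\mc{O}(N^{1-\gamma})$. Here $\gamma>0$ depends on $Q$, $\alpha$ and $\epsilon$.
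\end{theorem}

\section{Comparison with lower bounds}\label{sec:optimal}
In this section $Q$ is the original channel, without the modification of Section~\ref{sec:param}.

\subsection{Binary noise and the constant-column design}
Consider a BAC and $K=\lceil N^\alpha\rceil$ with $0<\alpha<1$. Equations (1.6)--(1.11) of~\cite{CHH24} define a constant
\[
c_{\rm ex}=\inf_{\nu>0}\max\{c_{{\rm ex},1}(\nu,\alpha),\ 1/I(\nu)\}.
\]
By Theorem~1.3 of that paper, SPEX succeeds with $(1+\epsilon)c_{\rm ex}K\log(N/K)$ tests. By Theorem~1.4, every decoder fails w.h.p.\ on the constant-column design with $(1-\epsilon)c_{\rm ex}K\log(N/K)$ tests. Formula~\eqref{eq:cstar} is a dual form of this threshold.

\begin{lemma}
For every BAC and $0<\alpha<1$, we have $c^*=\beta c_{\rm ex}$.
\end{lemma}
\begin{proof}
Fix $\nu$. For $i=0,1$, let $P_i$ be the law on $\{*,0,1\}$ with $P_i(*)=1-e^{-\nu}$ and $P_i(y)=e^{-\nu}Q_i(y)$. A law $V=(1-x,\ x(1-z),\ xz)$ satisfies
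\[
\KL(V\|P_i)=\KL(x\|e^{-\nu})+x\,\KL(z\|Q_i(1)),
\]
with binary divergences on the right. These are the expressions in (1.6)--(1.9) of~\cite{CHH24}. As $z$ moves from $\rho$ to $1-\rho'$, the divergence from $P_1$ decreases and that from $P_0$ increases. Those equations therefore say that $\beta c_{{\rm ex},1}(\nu,\alpha)$ is the infimum of the $c$ for which no $V$ satisfies
\begin{equation}\label{eq:types}
c\nu\,\KL(V\|P_1)<\alpha\qquad\text{and}\qquad c\nu\,\KL(V\|P_0)<1 .
\end{equation}

Only laws on the common support of $P_0$ and $P_1$ matter. Over these laws, the Gibbs variational formula gives
\[
\min_V\big\{(1-t)\KL(V\|P_1)+t\,\KL(V\|P_0)\big\}=\phi_\nu(t),
\]
where $\phi_\nu$ is extended continuously to $[0,1]$. Since $(1-t)\alpha+t=\alpha+t\beta$, the inequality $c\nu\phi_\nu(t)\ge\alpha+t\beta$ rules out~\eqref{eq:types}.

Conversely, consider the points of the plane that dominate $(\KL(V\|P_1),\KL(V\|P_0))$ for some $V$. They form a convex set. If~\eqref{eq:types} has no solution, a line separates this set from the open quadrant below $(\alpha/(c\nu),1/(c\nu))$. Its normal has the form $(1-t,t)$ with $t\in[0,1]$, so $c\nu\phi_\nu(t)\ge\alpha+t\beta$.

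Hence $\beta c_{{\rm ex},1}(\nu,\alpha)=\inf_{0<t<1}(\alpha+t\beta)/(\nu\phi_\nu(t))$, and the lemma follows.
\end{proof}

\subsection{Arbitrary nonadaptive designs}
Suppose that $Q_j$ converges as $j\to\infty$. This holds for binary noise, dilution noise and threshold tests. Then $I$ is continuous and tends to zero at both ends of $(0,\infty)$. It attains its maximum $I_{\max}>0$ at some $\nu$, which we now fix.

We first recall the usual information bound. For a pool of any size, the number of defectives of a uniformly random $S$ is hypergeometric. Along a subsequence of any sequence of pool sizes, this number converges to a Poisson variable or tends to infinity in probability. So one outcome carries at most $I_{\max}+o(1)$ nats about $S$, uniformly in the pool size. The outcomes are independent given $S$ and the design. By Fano's inequality, every nonadaptive exact-recovery scheme thus has
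\[
M\ge(1-o(1))\frac{\log\binom NK}{I_{\max}}\ge\Big(\frac{\beta}{I_{\max}}-o(1)\Big)K\log N .
\]

We next show that $c^*$ meets this bound for small $\alpha$. We claim that
\begin{equation}\label{eq:strict}
I(\nu)<\nu G(\nu,0).
\end{equation}
We may assume that $G(\nu,0)$ is finite. Apply Lemma~\ref{lem:chain} to the channel with a small amount of uniform noise added. This noise can only decrease $G$. Letting it vanish gives $I(\nu)\le\int_0^\nu G(\nu-\mu,\mu)\,d\mu$.

For $0<\mu\le\nu$, the log-sum inequality gives $G(\nu-\mu,\mu)\le G(\nu,0)$. Equality would force $Q_{j+1}(y)=r(y)Q_j(y)$ for all $j$ and $y$, with $r$ independent of $j$. Then $r$ and $r^2$ would both have mean one under $Q_0$, so all $Q_j$ would be equal. This proves~\eqref{eq:strict}.

The ratio $\phi_\nu(t)/t$ is a R\'enyi divergence of order $1-t$. As $t\to0$, it tends to the corresponding Kullback--Leibler divergence~\cite{vEH14}, which is $G(\nu,0)$. By~\eqref{eq:strict}, some $t\in(0,1)$ has $\nu\phi_\nu(t)>tI_{\max}$. For this $t$ and all small $\alpha$, the first term in~\eqref{eq:cstar} is the larger one. We conclude with the following theorem.

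\begin{theorem}
For every channel $Q$ such that $Q_j$ converges, there is $\alpha_0>0$ with $c^*(Q,\alpha)=\beta/I_{\max}$ for $0\le\alpha\le\alpha_0$. In this range, every nonadaptive exact-recovery scheme needs at least $(c^*-o(1))K\log N$ tests, whatever its decoding complexity.
\end{theorem}

\section{Conclusions and Remarks}
Confining each bucket to windows of constant size changes the statistics of a random design by an arbitrarily small amount, and it lets one table lookup decide a whole bucket. With polynomial preprocessing, this gives the decoding complexities of~\cite{LM24} together with the number of tests of~\cite{CHH24}.

The result is asymptotic. The exponent of the table size is proportional to $q$, which grows as $\epsilon$ decreases, so we do not propose the tables for practical use. It would be interesting to reach $c^*$ with decoding complexity $K^{1+\epsilon}$ under two-sided noise using no tables, or tables of size $\mc{O}(N)$. For our design, this asks for a structured array $B$ that can be decoded in time $N^{o(1)}$ and keeps the error bounds of a random array.

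We also do not know whether decoding complexity $\mc{O}(K\log N)$ is possible at the constant $c^*$ when false positives and false negatives both have constant probability.

\end{document}
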